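# Four Growth Regimes for Certificates of Nonnegativity in the Simplicial Bernstein Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a polynomial that is nonnegative on a polytope of dimension $n\ge2$. Let $N(\varepsilon)$ be the least number of simplices in a subdivision on which $P+\varepsilon$ has nonnegative Bernstein coefficients of a fixed degree. This paper proves that, as $\varepsilon\to0$, either $N(\varepsilon)$ is bounded, or it lies between two positive powers of one of $\log\log(1/\varepsilon)$, $\log(1/\varepsilon)$ and $1/\varepsilon$. Decidable sign conditions on $P$ determine the case. The first case occurs exactly when $P$ itself has a certificate. This characterizes the polynomials that subdivision can certify, and shows that degree elevation adds none. In the plane, the second and third cases have exact orders $\log\log(1/\varepsilon)$ and $\log(1/\varepsilon)$.

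## 1 Introduction

A common way to prove a polynomial inequality is to subdivide the domain into simplices until all Bernstein coefficients are nonnegative. The method is used in global optimization [8] and in the search for Lyapunov functions [9]. In both settings the polynomial of interest has zeros, at the minimizers or at the equilibrium.

For strictly positive polynomials the method always succeeds, and upper bounds on the size of the certificate are known [3, 8]. The recent disjunctive Positivstellensätze [1] also concern strict positivity. Sloth [12] showed that zeros cannot be allowed in general: a certain bivariate sum of squares with a single zero keeps a negative coefficient under every triangulation. His example raises two questions. Which polynomials have a certificate? When none exists, how many simplices are needed to come within $\varepsilon$ of one?

For degree elevation on a fixed simplex, the first question was answered by Castle, Powers and Reznick [4] in terms of minimal exponents; see [2] for recent extensions of Pólya's theorem. For one family of subdivision schemes, Xu and Yao [13] derived a necessary condition for termination from the majorization order on monomials. Condition (M) below is based on the same order. Condition (F) is the classical nondegeneracy condition for Newton polyhedra [6, 7], imposed on every simplex in the domain.

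This paper answers the first question for arbitrary subdivisions, in every degree and every dimension $n\ge2$. It answers the second by showing that exactly four growth regimes occur, and by identifying the polynomials in each. The lower bounds hold for all covers by simplices, so no subdivision rule can avoid them. In the plane, it follows that the best Bernstein lower bound on the minimum of a fixed polynomial, using at most $N$ triangles, has error
$$0,\qquad \exp(-e^{\Theta(N)}),\qquad e^{-\Theta(N)}\qquad\text{or}\qquad N^{-\Theta(1)}$$
for large $N$. Sloth's polynomial belongs to the third regime. The exact exponent of a given polynomial is not determined in the fourth regime, nor in the second and third when $n\ge3$.

Section 2 introduces the notation and two sign tests. Section 3 states and proves the classification, using lemmas from Appendix A. Section 4 gives examples, including a stable system none of whose piecewise polynomial Lyapunov functions can be certified.

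## 2 Preliminaries

This section expresses Bernstein certificates in coordinates suited to the study of zeros.

Throughout, $K\subset\mathbb R^n$ is a convex polytope of dimension $n\ge2$, $P$ is a nonconstant polynomial that is nonnegative on $K$, and $d\ge\deg P$ is fixed. We put
$$L=\log(1/\varepsilon).$$
We write $f\lesssim g$ if $f\le Cg$ for all small $\varepsilon>0$, where $C$ may depend on $P$, $K$ and $d$. We write $f\asymp g$ if $f\lesssim g\lesssim f$.

A polynomial $Q$ of degree at most $d$ has a unique *polar form* $\hat Q(x_1,\dots,x_d)$. It is symmetric, affine in each argument, and satisfies $\hat Q(x,\dots,x)=Q(x)$ [11]. On an $n$-simplex $\tau$ with vertices $v_0,\dots,v_n$ and barycentric coordinates $\lambda_0,\dots,\lambda_n$, the Bernstein form of $Q$ is
$$Q=\sum_{|\alpha|=d}\hat Q\big(v_0^{[\alpha_0]},\dots,v_n^{[\alpha_n]}\big)\binom d\alpha\lambda^\alpha, \tag{1}$$
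where $v^{[k]}$ denotes $v$ repeated $k$ times. Hence the Bernstein coefficients are all nonnegative if and only if $\hat Q\ge0$ on $\tau^d$.

**Definition 1 (Certificate Size).** The polynomial $Q$ is *certified* on a convex set $C$ if $\hat Q\ge0$ on $C^d$. A *subdivision* of $K$ is a finite family of $n$-simplices with disjoint interiors and union $K$. It is a *triangulation* if the simplices meet face to face. We denote by $N(\varepsilon)$ the least size of a subdivision such that $P+\varepsilon$ is certified on each of its simplices.

Certification passes to convex subsets, and the polar form of $P+\varepsilon$ is $\hat P+\varepsilon$. The known quadratic convergence under subdivision [8] gives the following bound.

**Theorem 1.** $N(\varepsilon)\lesssim\varepsilon^{-n/2}$.

Indeed, let $\bar x$ be the mean of $x_1,\dots,x_d\in K$. By symmetry, the linear term of the expansion of $\hat P(x_1,\dots,x_d)$ about $(\bar x,\dots,\bar x)$ vanishes. Thus $\hat P\ge P(\bar x)-O(\max_j|x_j-\bar x|^2)$, and a mesh whose width is a small multiple of $\sqrt\varepsilon$ suffices.

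We use the coordinates of Duffy [5].

**Definition 2 (Collapsed Coordinates).** Let $\sigma=(v_0,\dots,v_n)$ be an $n$-simplex with ordered vertices. Define coordinates $y$, $s$ and $z$ by
$$x=v_0+\sum_{i=1}^ny_i(v_i-v_{i-1}),\qquad y_i=s_1\cdots s_i,\qquad s_i=e^{-z_i}.$$
We write $x=\varphi_\sigma(s)=x(z)$ and
$$P_\sigma(s)=P(\varphi_\sigma(s))=\sum_{a\in A}c_as^a,\qquad c_a\ne0 .$$
An exponent $a\in A$ is called *positive* or *negative* according to the sign of $c_a$.

The simplex $\sigma$ is the image of $z\in[0,\infty]^n$. A *box* is a set $B=\prod_i[p_i,q_i]\subset[0,\infty]^n$ with all $p_i$ finite. Its image is the polytope
$$x(B)=\{e^{-q_i}y_{i-1}\le y_i\le e^{-p_i}y_{i-1},\ i=1,\dots,n\},\qquad y_0=1.$$
Boxes with disjoint interiors have images with disjoint interiors. The image of $[T,\infty]^n$ is a simplex, denoted $\sigma[T]$. Inequalities on $B$ always refer to its finite points, whose images are dense in $x(B)$.

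A monomial $y_{i_1}\cdots y_{i_d}$ with $i_1\ge\dots\ge i_d\ge0$ equals $s^a$, where $a_i=\#\{j:i_j\ge i\}$. This identifies the monomials in $y$ of degree at most $d$ with the exponents $d\ge a_1\ge\dots\ge a_n\ge0$. Symmetrizing each monomial gives, for points $z^1,\dots,z^d$,
$$\hat P\big(x(z^1),\dots,x(z^d)\big)=\frac1{d!}\sum_{\pi\in S_d}\sum_{a\in A}c_ae^{-E_a^\pi},\qquad E_a^\pi=\sum_{i=1}^n\sum_{j=1}^{a_i}z_i^{\pi(j)}. \tag{2}$$
We write $E_a=E_a^{\mathrm{id}}$, and attach to $\sigma$ the positive constant
$$G=\log\frac{2\,d!\sum_a|c_a|}{\min_a|c_a|}.$$

**Lemma 1 (Sign Tests).**

*(a) Let $B$ be a box. Suppose that for every negative $a$ there is a positive $b$ with $\langle a-b,z\rangle\ge G$ on $B$. Then $P$ is certified on $x(B)$.*

*(b) Let $z^1\le\dots\le z^d$ coordinatewise, and let $a$ be negative. Suppose that $E_a\le L/2$ and that $E_b\ge E_a+G$ for all $b\in A\setminus\{a\}$. If $\varepsilon$ is below a threshold depending only on $c_a$ and $d$, then $P+\varepsilon$ is not certified on any simplex containing $x(z^1),\dots,x(z^d)$.*

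*Proof.* (a) For $z^1,\dots,z^d\in B$, cancelling common summands gives
$$E_a^\pi-E_b^\pi\ \ge\sum_{a_i>b_i}(a_i-b_i)p_i-\sum_{a_i<b_i}(b_i-a_i)q_i=\inf_{z\in B}\langle a-b,z\rangle. \tag{3}$$
By the choice of $G$, for each $\pi$ the negative terms in (2) are together outweighed by the positive term with the least $E_b^\pi$.

(b) The points are sorted, so $E_b^\pi\ge E_b$ for all $b$ and $\pi$. Hence (2) is at most
$$-\frac{|c_a|}{d!}e^{-E_a}+\sum_b|c_b|e^{-E_a-G}\le-\frac{|c_a|}{2\,d!}\sqrt\varepsilon<-\varepsilon.\qquad\square$$

## 3 Classification

This section defines four types of polynomials and shows that the type governs the growth of $N(\varepsilon)$.

**Definition 3 (Minimal and Critical Exponents).** Fix an ordered simplex $\sigma$.

- An exponent $a\in A$ is *minimal* if no other $b\in A$ satisfies $b\le a$ coordinatewise.
- An exponent $a\in A$ is *critical* if there are $w\in(0,\infty)^n$ and an ordered partition $I_1,\dots,I_r$ of $\{1,\dots,n\}$ such that every $b\in A\setminus\{a\}$ satisfies
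$$\sum_{i\in I_j}w_i(b_i-a_i)\ge0,$$
where $I_j$ is the first block on which $b$ differs from $a$.
- For $w\in(0,\infty)^n$, the *initial form* $\operatorname{in}_wP_\sigma$ is the sum of the terms $c_as^a$ for which $\langle w,a\rangle$ is least.

Consider the following conditions, each required for **every** ordered $n$-simplex $\sigma\subset K$.

- **(M)** Every minimal exponent of $P_\sigma$ is positive.
- **(C)** Every critical exponent of $P_\sigma$ is positive.
- **(F)** Every initial form of $P_\sigma$ is positive on $(0,\infty)^n$.

Critical exponents are minimal, and the exponents of an initial form are critical, with a single block. Thus (M) implies (C), and (C) implies (F). None of the conditions involves $d$.

**Theorem 2 (Four Regimes).** *Let $P$ be nonconstant and nonnegative on a polytope $K$ of dimension $n\ge2$, and fix $d\ge\deg P$. As $\varepsilon\to0$, with $L=\log(1/\varepsilon)$, the following bounds hold.*

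| Type | Condition | Size of a smallest certificate |
|---|---|---|
| 1 | (M) holds | $N(\varepsilon)\le N(0)<\infty$ |
| 2 | (C) holds, (M) fails | $\log L\lesssim N(\varepsilon)\lesssim(\log L)^{n-1}$ |
| 3 | (F) holds, (C) fails | $L^{1/\lfloor n/2\rfloor}\lesssim N(\varepsilon)\lesssim L^{n-1}$ |
| 4 | (F) fails | $\varepsilon^{-\kappa}\lesssim N(\varepsilon)\lesssim\varepsilon^{-n/2}$ for some $\kappa>0$ |

For $n=2$ the bounds for types 2 and 3 match. Section 4 shows that all four types occur in the plane, and that the exponent $1/\lfloor n/2\rfloor$ is attained for every $n$.

**Corollary 1 (Existence of Certificates).** *Under the same assumptions, the following are equivalent.*

*(a) Condition (M) holds.*

*(b) On some triangulation of $K$, all Bernstein coefficients of $P$ of degree $\deg P$ are nonnegative.*

*(c) $K$ is a finite union of $n$-simplices $\tau$, each with a polynomial $Q_\tau>0$ on $\tau$ such that $Q_\tau P$ has nonnegative Bernstein coefficients of some degree on $\tau$.*

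*If $P$ and $K$ have rational data, then the type of $P$ is computable. In particular, (b) is decidable.*

Thus degree elevation and strictly positive multipliers certify nothing that subdivision alone cannot.

### 3.1 Upper Bounds

It suffices to prove a local statement. For each ordered simplex $\sigma\subset K$ we find a number $T$, independent of $\varepsilon$, and a tiling of $[T,\infty]^n$ by the asserted number of boxes, such that $P+\varepsilon$ is certified on the image of each box.

To see that this suffices, note that finitely many of the simplices $\sigma[T]$ cover $K$, by Lemma 2. Their facet hyperplanes cut $K$ into a fixed polytopal complex, each of whose $n$-cells lies in one $\sigma[T]$. Intersect each $n$-cell with the images of the boxes for that $\sigma$. Every full-dimensional intersection has a bounded number of facets, so it can be subdivided into a bounded number of simplices.

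**Suppose that (M) holds.** For every negative $a$ there is a minimal exponent $b\le a$. It is positive, so $b\ne a$, and $\langle a-b,z\rangle\ge G$ on $[G,\infty]^n$. By Lemma 1(a), $P$ itself is certified on $\sigma[G]$. The barycentric subdivision of the complex above is then a triangulation on which $P$ is certified.

**Suppose that (C) holds.** Take $\delta\in(0,1]$ from Lemma 3 and put $T=2G/\delta$. We show that $P$ is certified on the images of two kinds of bounded boxes $B=\prod_i[p_i,q_i]\subset[T,\infty)^n$.

First, let $q_i\le(1+\delta/2)p_i$ for all $i$. A negative exponent $a$ is not critical. Lemma 3, applied at the point $p$, gives $b\ne a$ such that on $B$
$$\langle a-b,z\rangle\ge\langle a-b,p\rangle-\frac\delta2\sum_i|a_i-b_i|p_i\ge\frac\delta2\sum_i|a_i-b_i|p_i\ge G .$$
If $b$ is negative, repeat the step with $b$ in place of $a$. The value of $\langle\,\cdot\,,p\rangle$ decreases at each step, so a positive exponent is reached. Adding the inequalities shows that Lemma 1(a) applies.

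Second, let $B$ avoid all the sets $|\log z_i-\log z_j|\le\log(2nd)$, $i\ne j$. Then there is an ordering $i_1,\dots,i_n$ of the indices with $z_{i_l}\ge2nd\,z_{i_{l+1}}$ throughout $B$. Let $b$ be the lexicographically least exponent for this ordering. It is critical, with singleton blocks, and hence positive. If $a\ne b$ first differs from $b$ at $i_l$, then $\langle a-b,z\rangle\ge z_{i_l}/2\ge G$ on $B$. Again Lemma 1(a) applies.

Lemma 5, with $\psi=\log$, now gives a tiling by $O((\log L)^{n-1})$ boxes.

**Suppose that (F) holds.** Take $T$ and $\delta$ from Lemma 4, and let $B\subset[T,\infty)^n$ be a bounded box.

If all sides of $B$ are at most $h$, then $0\le E_a^\pi-\langle a,p\rangle\le ndh$. By (2) and Lemma 4,
$$\hat P\ge\Big(\delta-ndh\max_a|c_a|\Big)\sum_ae^{-\langle a,p\rangle}\quad\text{on }x(B)^d.$$
This is nonnegative for a fixed small $h$.

If instead $B$ avoids all the sets $|\langle a-b,z\rangle|\le G$, for distinct $a,b\in A$, then a single exponent $b$ satisfies $\langle a-b,z\rangle>G$ on $B$ for all $a\ne b$. The term $c_bs^b$ is an initial form, so $b$ is positive and Lemma 1(a) applies.

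Lemma 5, with $\psi$ the identity, gives a tiling by $O(L^{n-1})$ boxes. The upper bound for type 4 is Theorem 1.

### 3.2 Lower Bounds

Let $N$ simplices cover $K$, possibly with overlaps, and let $P+\varepsilon$ be certified on each. We test the cover along curves $t\mapsto x(tw+\zeta)$, where $w\in(0,\infty)^n$ and $\zeta\in\mathbb R^n$. By Lemma 6(a), each such curve has at most $n(n+1)N$ parameter values, called *cuts*, such that any arc in $K$ without an interior cut lies in a single simplex. This bound does not depend on the curve, so the curve may vary with $\varepsilon$.

**Suppose that (M) fails.** Choose $\sigma\subset K$ with a negative minimal exponent $a$. Put $R=nd+G+1$ and $w_i=R^{-2a_i-1}$. For $1\le t\le L/2$, consider the points $z^j=tR^{2j}w$, $j=1,\dots,d$. They satisfy
$$z_i^j\le t/R\quad(j\le a_i),\qquad z_i^j\ge tR\quad(j>a_i).$$
Thus $E_a\le t\le L/2$. By minimality, every other exponent $b$ has $b_i>a_i$ for some $i$, and so $E_b\ge tR\ge E_a+G$.

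By Lemma 1(b), the curve $t'\mapsto x(t'w)$ has a cut in the interval $(t,tR^{2d})$. The values $t=1,R^{2d},R^{4d},\dots$ up to $L/2$ give disjoint intervals. Therefore $N\gtrsim\log L$.

**Suppose that (C) fails.** Choose $\sigma\subset K$ with a negative critical exponent $a$, with blocks $I_1,\dots,I_r$ and weights $w$. Let $k\ge1$ be such that at most $k$ blocks have more than one element. We prove
$$N\gtrsim L^{1/k}. \tag{4}$$
The value $k=\lfloor n/2\rfloor$ is always admissible.

Scale $w$ so that all $w_i\ge2$, and put $W=d\sum_iw_i$ and $\Lambda=2W+G$. For a parameter $M\ge(d+1)\Lambda$, define $\rho_1\ge\dots\ge\rho_{r+1}$ by
$$\rho_{r+1}=\frac1M,\qquad\rho_j=\begin{cases}M\rho_{j+1},&|I_j|\ge2,\\ \Lambda\rho_{j+1},&|I_j|=1.\end{cases}$$
Consider the curve given by
$$z_i(t)=\rho_jw_i\big(t-\Lambda(a_i+\tfrac12)\big),\qquad i\in I_j.$$
Its image lies in $\sigma$ for $t\ge M$. For $t\in[M,2M]$, take the points $z^l=z(t+l\Lambda)$, $l=1,\dots,d$. Summing arithmetic progressions gives
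$$E_b-E_a=\sum_{j=1}^r\rho_j\sum_{i\in I_j}w_i\Big(t(b_i-a_i)+\frac\Lambda2(b_i-a_i)^2\Big).$$

Let $b\ne a$, and let $I_j$ be the first block on which they differ. The earlier blocks contribute zero. Since $a$ is critical, the linear terms of block $I_j$ have a nonnegative sum. If $|I_j|\ge2$, its quadratic terms contribute at least $\rho_j\Lambda$. If $I_j=\{i\}$, then $b_i-a_i\ge1$, and its linear term contributes at least $\rho_jM$. In both cases block $I_j$ contributes at least $\Lambda M\rho_{j+1}$. The later blocks together contribute at least $-2WM\rho_{j+1}$. Hence
$$E_b-E_a\ge GM\rho_{j+1}\ge G.$$

Moreover, $E_a\le3WM\rho_1\le3W\Lambda^nM^k$. Choose $M$ so that the last expression equals $L/2$, which is allowed for small $\varepsilon$. By Lemma 1(b), there is a cut in $(t,t+d\Lambda)$ for every $t\in[M,2M]$. Thus $N\gtrsim M$, which proves (4).

**Suppose that (F) fails.** Choose $\sigma\subset K$ and $w$ such that $g=\operatorname{in}_wP_\sigma$ is not positive on the open orthant. We regard $P$ and $g$ as polynomials in $y$. Let $\mu=\min_a\langle w,a\rangle$, and choose $\beta>0$ such that $\langle w,a\rangle\ge\mu+\beta$ for all $a\in A$ not occurring in $g$. Define
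$$D_ty=(e^{-m_1t}y_1,\dots,e^{-m_nt}y_n),\qquad m_i=w_1+\dots+w_i.$$
Then $g(D_ty)=e^{-\mu t}g(y)$, and $e^{\mu t}P(D_ty)\to g(y)$ as $t\to\infty$. For $y\in(0,\infty)^n$ and large $t$, the point $D_ty$ lies in $\sigma$. So $g\ge0$ on the open orthant, and $g$ has a zero $y^*$ there. It then vanishes on the whole curve $\gamma(u)=D_uy^*$.

Put $t=L/(\mu+\beta)$, $\eta=e^{-\beta t}=\varepsilon^{\beta/(\mu+\beta)}$, and
$$Q(y)=e^{\mu t}\big(P(D_ty)+\varepsilon\big).$$
The coefficients of $Q-g$ are $O(\eta)$. For small $\varepsilon$ the arc $\gamma([t,t+1])$ lies in $\sigma$. Hence there is an interval $J\subset[0,1]$ of length $\ell\gtrsim1/N$ such that $D_t\gamma(J)$ lies in one simplex of the cover. Let $\tau$ be the preimage of this simplex under $D_t$. Then $\gamma(J)\subset\tau$, and $Q$ is certified on $\tau$.

Sample $\gamma$ at $n(n+1)+1$ equally spaced parameters spanning $J$. For each barycentric coordinate $\lambda_j$ of $\tau$, mark $n$ sample points at which it is smallest. Some sample point $\bar y$ remains unmarked. For each $j$ there are therefore $n+1$ sample points at which $0\le\lambda_j\le\lambda_j(\bar y)$. By Lemma 6(b) and Cramer's rule, every sample point is an affine combination of these with bounded coefficients.

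Let $S$ be the simplex spanned by any $n+1$ sample points. We have shown that $0\le\lambda_j\le C\lambda_j(\bar y)$ on $S$ for all $j$, with $C$ independent of $\varepsilon$ and of the cover. The coefficients of $Q$ in (1) are nonnegative and $g(\bar y)=0$, so
$$0\le Q\le C^dQ(\bar y)\lesssim\eta\quad\text{on }S.$$
Thus $|g|\lesssim\eta$ on $S$. By affine invariance and the equivalence of norms on polynomials of degree at most $d$, the Bernstein coefficients of $g$ on $S$ are $O(\eta)$.

Finally, fix a point at which $g\ne0$. By Lemma 6(b) and Cramer's rule, its barycentric coordinates with respect to $S$ are $O(\ell^{-n(n+1)/2})$. Evaluating the Bernstein form of $g$ at this point gives
$$1\lesssim\eta\,N^{dn(n+1)/2}.$$
Hence $N\gtrsim\varepsilon^{-\kappa}$ for some $\kappa>0$. This completes the proof of Theorem 2. $\square$

### 3.3 Exact Certificates

We now prove Corollary 1. Section 3.1, with $d=\deg P$, shows that (a) implies (b). Clearly (b) implies (c).

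Assume (c). By Theorem 2, applied on $\tau$, the polynomial $Q_\tau P$ satisfies (M) on $\tau$. For $\sigma\subset\tau$, the polynomial $(Q_\tau)_\sigma$ has constant term $Q_\tau(v_0)>0$. Multiplication by it changes neither the minimal exponents nor their signs. So $P$ satisfies (M) on every $\tau$, and $K$ is covered by finitely many simplices on which $P$ is certified. The first lower bound of Section 3.2 then forces (a).

The coefficients $c_a$ are polynomials in the vertices of $\sigma$. There are finitely many possible supports, ordered partitions, and subsets of a support. Hence (M), (C) and (F) are first-order sentences over the reals, and they are decidable by the Tarski–Seidenberg theorem. $\square$

## 4 Examples

**Example 1 (The Four Types).** Let $K$ be the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$, and let
$$\begin{aligned}
P_1&=X_1^2-X_1X_2+X_2^2,\\
P_2&=X_1^2-X_1X_2^3+X_2^5,\\
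P_3&=18X_1^2-12X_1X_2^2+30X_2^4-36X_1^3-24X_1^2X_2\\
&\qquad+21X_1^4+24X_1^3X_2+18X_1^2X_2^2+12X_1X_2^3,\\
P_4&=(X_1-X_2^2)^2+X_1^4.
\end{aligned}$$
Each is positive on $K\setminus\{0\}$. For $P_2$ this follows from $2X_1X_2^3\le X_1^2+X_2^5$ on $K$. The polynomial $P_3$ is Sloth's sum of squares, whose only zero is the origin [12].

If $v_0\ne0$, the only minimal exponent is $(0,0)$, and it is positive. If $v_0=0$ and the quadratic part does not vanish at $v_1$, the only minimal exponent is $(2,0)$, and it is positive. Thus $P_1$ has type 1.

For the other three, it remains to consider $v_0=0$ with $v_1$ on the $X_2$-axis. Then $X_1=\alpha s_1s_2$ and $X_2=s_1(\beta+\beta's_2)$, where $\alpha,\beta>0$. The terms with minimal exponents are
$$\begin{aligned}
P_2:&\quad\alpha^2s_1^2s_2^2-\alpha\beta^3s_1^4s_2+\beta^5s_1^5,\\
P_3:&\quad18\alpha^2s_1^2s_2^2-12\alpha\beta^2s_1^3s_2+30\beta^4s_1^4,\\
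P_4:&\quad(\alpha s_1s_2-\beta^2s_1^2)^2.
\end{aligned}$$

For $P_2$, the exponent $(4,1)$ is not critical. A single block would require $2w_1\le w_2\le w_1$. A first block $\{1\}$ is excluded by $(2,2)$, and a first block $\{2\}$ by $(5,0)$. So $P_2$ has type 2, and $N(\varepsilon)\asymp\log\log(1/\varepsilon)$.

For $P_3$, the initial forms are the first term, the last term, and the whole trinomial. All are positive on the open quadrant, but the trinomial has a negative coefficient. So $P_3$ has type 3, and $N(\varepsilon)\asymp\log(1/\varepsilon)$.

For $P_4$, the displayed square is an initial form with zeros in the open quadrant. So $P_4$ has type 4, although its zero is isolated.

**Example 2 (Fractional Powers of the Logarithm).** Let $k$ be an integer with $1\le k\le n/2$, and let $K=\sigma$ be an ordered simplex. Define $P$ by
$$P_\sigma=\Big(\prod_{i=1}^ns_i^{2(n-i)}\Big)\Big(\sum_{j=1}^ks_1\cdots s_{2j-2}\,(s_{2j-1}^2+s_{2j}^2)-\frac13s_1\cdots s_{2k}\Big).$$
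Every exponent is a nonincreasing sequence, so $P$ is a polynomial in $y$. It is nonnegative on $K$ because $s_1^2+s_2^2\ge2s_1s_2$. We claim that
$$N(\varepsilon)\asymp L^{1/k}.$$
The only negative exponent $a$ is critical, with equal weights and blocks $\{1,2\},\dots,\{2k-1,2k\}$ followed by singletons. So the lower bound is (4).

For the upper bound, put $M=\lceil L^{1/k}\rceil$ and $\zeta_j=\min(z_{2j-1},z_{2j})$. Consider first the box on which $\zeta_l\ge M^{k-l+1}$ for all $l$. There $z_1\ge L$, so the negative term contributes at least $-\varepsilon$ to (2). The rest of $[0,\infty]^n$ is tiled by the regions
$$\zeta_j\le M^{k-j+1},\qquad\zeta_l\ge M^{k-l+1}\quad(l>j),$$
for $j=1,\dots,k$. With $h=M^{k-j}$, tile the $j$th region by the $2M$ boxes on which $(z_{2j-1},z_{2j})$ lies in
$$[p,p+h]\times[p,\infty]\quad\text{or}\quad[p+h,\infty]\times[p,p+h],\qquad p=0,h,\dots,(M-1)h.$$

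On a box of the first kind, let $b$ be the exponent coming from $s_{2j-1}^2$ in the $j$th summand. Then
$$\langle a-b,z\rangle=z_{2j}-z_{2j-1}+\sum_{i=2j+1}^{2k}z_i\ge-1,$$
because $z_{2j+1}\ge h$ if $j<k$, and $h=1$ if $j=k$. By (2), (3) and $e<3$, the polynomial $P$ is certified on the image. On a box of the second kind, use $s_{2j}^2$ instead. This gives $N(\varepsilon)\lesssim M$ and proves the claim. By Theorem 2, $P$ has type 3.

**Example 3 (Lyapunov Functions).** In stability analysis one may hope to avoid a polynomial without a certificate by choosing another Lyapunov function. This is not always possible. With $P=P_3$, consider
$$\dot x_1=-\partial_2P-|x|^2\partial_1P,\qquad\dot x_2=\partial_1P-|x|^2\partial_2P .$$
Both $P$ and $-\dot P=|x|^2|\nabla P|^2$ are sums of squares. Give $x_1,x_2$ the weights $2,1$. The part of $P$ of lowest weight is $H=18x_1^2-12x_1x_2^2+30x_2^4$, which is positive off the origin. Since $2x_1\partial_1P+x_2\partial_2P$ equals $4H$ plus terms of higher weight, the origin is an isolated critical point of $P$. It is therefore locally asymptotically stable.

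Take any subdivision of a polygon with the origin in its interior. Let $V$ be continuous and polynomial on each triangle. Suppose that $V(0)=0$, that $V>0$ elsewhere, and that $V$ is nonincreasing along trajectories near the origin. *Then on some triangle $V$ has a negative Bernstein coefficient in every degree.*

Indeed, some triangle $\tau$ contains $\sigma=((0,0),(0,\beta),(\alpha,\beta))$ for suitable $\alpha,\beta>0$. Let $V_\mu$ be the part of $V|_\tau$ of lowest weight $\mu>0$. Substitute $x=(r^2\xi_1,r\xi_2)$ and rescale time by $r$. As $r\to0$, the vector field converges in $C^1$ on compact sets to the Hamiltonian field of $H$. Also $r^{-\mu}V(x)\to V_\mu(\xi)$ locally uniformly on the open quadrant.

Each positive level set of $H$ is a closed curve without critical points, hence a single periodic orbit. So if $\xi,\xi'$ lie in the open quadrant and $H(\xi)=H(\xi')$, the limit flow takes each to the other. Monotonicity of $V$ gives $V_\mu(\xi)=V_\mu(\xi')$. By homogeneity, $V_\mu=cH^{\mu/4}$ on the quadrant with $c>0$, and so
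$$V_\mu(\xi_1,1)=c\,30^{\mu/4}\Big(1-\frac{\mu}{10}\xi_1+O(\xi_1^2)\Big).$$
The initial form $\operatorname{in}_{(1,1)}V_\sigma=V_\mu(\alpha s_1s_2,\beta s_1)$ thus has a negative coefficient. Hence (M) fails for $V|_\tau$, and Corollary 1 gives the claim.

## A Auxiliary Results

The first lemma is an elementary form of the compactness of the space of flags, which is familiar from the theory of free vector lattices [10].

**Lemma 2.** *Let $K$ be a polytope of dimension $n\ge0$, and let a number $T_\sigma\ge0$ be given for every ordered $n$-simplex $\sigma\subset K$. Then finitely many of the simplices $\sigma[T_\sigma]$ cover $K$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Fix $v\in K$. The polytope $K$ is the union of the pyramids with apex $v$ over the facets $F$ that do not contain $v$. An ordered $(n-1)$-simplex $\sigma'\subset F$ gives an ordered $n$-simplex $\sigma=(v,\sigma')$, and
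$$\varphi_\sigma(s)=v+s_1\big(\varphi_{\sigma'}(s_2,\dots,s_n)-v\big).$$
By induction, each such $F$ is covered by finitely many $\sigma'[T_\sigma]$. The corresponding simplices $\sigma[T_\sigma]$ cover $v+e^{-T}(K-v)$, where $T$ is the largest $T_\sigma$ used. Since $K$ is a polytope, this set is a neighborhood of $v$ in $K$. Compactness of $K$ completes the proof. $\square$

**Lemma 3.** *For each $\sigma$ there is $\delta\in(0,1]$ with the following property. If $a\in A$ is not critical and $z\in(0,\infty)^n$, then some $b\in A\setminus\{a\}$ satisfies*
$$\langle a-b,z\rangle\ge\delta\sum_i|a_i-b_i|z_i.$$

*Proof.* Otherwise, since $A$ is finite, there are a noncritical $a$ and points $z^{(\nu)}\in(0,\infty)^n$, $\nu\ge1$, with
$$\langle a-b,z^{(\nu)}\rangle<\frac1\nu\sum_i|a_i-b_i|z_i^{(\nu)}\qquad\text{for all }b\in A\setminus\{a\}.$$
Pass to a subsequence on which all ratios of coordinates converge in $[0,\infty]$. Put two indices in the same block if the limit of their ratio is finite and positive. Order the blocks $I_1,\dots,I_r$ from the largest coordinates to the smallest. Choose $i_j\in I_j$, and set $w_i=\lim z_i^{(\nu)}/z_{i_j}^{(\nu)}$ for $i\in I_j$.

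If $b$ first differs from $a$ on $I_j$, divide the inequality by $z_{i_j}^{(\nu)}$ and pass to the limit. This gives $\sum_{i\in I_j}w_i(a_i-b_i)\le0$. So $a$ is critical, a contradiction. $\square$

The next estimate is standard in the theory of Newton polyhedra; compare [6].

**Lemma 4.** *If all initial forms of $P_\sigma$ are positive on $(0,\infty)^n$, then there are $T,\delta>0$ such that*
$$P_\sigma(e^{-z})\ge\delta\sum_{a\in A}e^{-\langle a,z\rangle}\qquad\text{for all }z\in[T,\infty)^n.$$

*Proof.* Otherwise the inequality fails with $\delta=1/\nu$ at some $z^{(\nu)}\in[\nu,\infty)^n$, for every $\nu$. Along a subsequence, one exponent $b$ minimizes $\langle\,\cdot\,,z^{(\nu)}\rangle$ on $A$, and each $\langle a-b,z^{(\nu)}\rangle$ converges in $[0,\infty]$. Let $A_0$ be the set of $a$ with a finite limit.

The orthogonal projection $\zeta^{(\nu)}$ of $z^{(\nu)}$ onto the span of $A_0-b$ converges to a vector $\zeta$. For a fixed large $\nu$, the vector $w=z^{(\nu)}-\zeta^{(\nu)}$ has positive entries, and $\langle a-b,w\rangle$ is zero on $A_0$ and positive on $A\setminus A_0$. Therefore
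$$\lim_{\nu\to\infty}e^{\langle b,z^{(\nu)}\rangle}P_\sigma(e^{-z^{(\nu)}})=e^{\langle b,\zeta\rangle}\operatorname{in}_wP_\sigma(e^{-\zeta})>0.$$
But the expression under the limit is less than $|A|/\nu$, a contradiction. $\square$

**Lemma 5.** *Let $n\ge2$, let $\psi$ be the identity or the logarithm, and put $u_i=\psi(z_i)$. Fix $T,h>0$ and finitely many slabs $\{|\langle\omega,u\rangle|\le C\}$ with $\omega\ne0$. Suppose that $P$ is certified on $x(B)$ for every bounded box $B\subset[T,\infty)^n$ which, in the coordinates $u$, has all sides at most $h$ or avoids all the slabs. Then $[T,\infty]^n$ can be tiled by $O(\psi(L)^{n-1})$ boxes on whose images $P+\varepsilon$ is certified.*

*Proof.* Put $Z=L+\log\sum_a|c_a|$ and $R=\psi(Z)-\psi(T)$, so that $R\asymp\psi(L)$. For each $I\subset\{1,\dots,n\}$ we tile the region on which $z_i\in[T,Z]$ for $i\in I$ and $z_i\in[Z,\infty]$ for $i\notin I$.

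If $I=\{1,\dots,n\}$, the region is a cube of side $R$ in the coordinates $u$. Recursively split into $2^n$ equal cubes every cube that meets a slab and has side greater than $h$. In the grid of side $\rho>h$, only $O((R/\rho)^{n-1})$ cubes meet a slab. Since $n\ge2$, the sum over $\rho=R,R/2,\dots$ is $O(R^{n-1})$. Every final cube satisfies the hypothesis.

If $|I|\le n-1$, use a grid of width at most $h$ in the coordinates $u_i$, $i\in I$, and leave the other coordinates undivided. This gives $O(R^{n-1})$ boxes. Let $z^1,\dots,z^d$ lie in one of them. Replace all their coordinates outside $I$ by a common value $t\ge T$. By hypothesis, (2) is nonnegative at the new points. Letting $t\to\infty$ shows that the terms of (2) with $a_i=0$ for all $i\notin I$ have a nonnegative sum. These terms are unaffected by the replacement. At the original points every other term has $E_a^\pi\ge Z$, so the other terms contribute at least $-e^{-Z}\sum_a|c_a|=-\varepsilon$. $\square$

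In the coordinates $y$, a curve $x(tw+\zeta)$ with $w\in(0,\infty)^n$ has the form considered in the last lemma, with $m_i=w_1+\dots+w_i$.

**Lemma 6.** *Let $\gamma(t)=(y_1^*e^{-m_1t},\dots,y_n^*e^{-m_nt})$, where $y_i^*>0$ and $0<m_1<\dots<m_n$.*

*(a) For any $N$ simplices of dimension $n$ there is a set of at most $n(n+1)N$ real numbers with the following property. If the interior of a compact interval $J$ avoids this set and the simplices cover $\gamma(J)$, then one of them contains $\gamma(J)$.*

*(b) For distinct $t_0,\dots,t_n\in[0,1]$, the quotient*
$$\big|\det\big(1,\gamma(t_j)\big)_{j=0}^n\big|\Big/\prod_{j<l}|t_l-t_j|$$
*lies between two positive constants depending only on $\gamma$.*

*Proof.* By Rolle's theorem and induction, a nontrivial linear combination of $1,e^{-m_1t},\dots,e^{-m_nt}$ has at most $n$ real zeros, counted with multiplicity.

(a) Each of the $(n+1)N$ barycentric coordinates restricts to such a combination along $\gamma$. Take the set of all their zeros. All signs are then constant on the interior of $J$. A simplex containing the image of one interior point therefore contains $\gamma(J)$.

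(b) The quotient is the absolute value of the determinant whose rows are the divided differences of $(1,\gamma)$ at $t_0,\dots,t_j$, for $j=0,\dots,n$. This determinant extends continuously to $[0,1]^{n+1}$. If it vanished, some nontrivial combination would have $n+1$ zeros counted with multiplicity. Compactness gives the bounds. $\square$
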